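\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks,citecolor=red,urlcolor=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\mI}{\mathbb{I}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\popt}{P_{\mathrm{opt}}}
\newcommand{\ppgm}{P_{\mathrm{pgm}}}
\newcommand{\tA}{\widetilde{A}}
\newcommand{\tO}{\widetilde{O}}
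\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}

\title{Near-Optimal Decoding of Trellis Codes on Pure-State Channels\\ with Square-Root Cost in the Number of States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study block decoding of trellis codes on classical-quantum channels. The optimal trellis decoders based on belief propagation with quantum messages (BPQM) need a code and a pure-state channel with a common abelian symmetry, and they track one real number for every trellis state. We give a decoder that needs no symmetry and never enumerates the states.

Consider a causal encoder of length $n$ with at most $S$ trellis states and uniform inputs from alphabets of size at most $q$. Let the channel be any memoryless pure-state channel, and suppose that each channel output can be prepared from the encoder inputs with $g$ gates. We construct a circuit with $\tO(g\,n^{5/2}\sqrt{qS}\,\delta^{-11/2})$ gates whose success probability is at least that of the pretty good measurement minus $\delta$. This is within $\delta$ of optimal for group codes on covariant pure-state channels over any finite group, abelian or not. If $\delta^{-11/2}$ is replaced by $2^{\poly(1/\delta)}$, one comes within $\delta$ of optimal for every such encoder and every pure-state channel. The factor $\sqrt S$ is necessary when the encoder is a black box.

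For fixed $q$ and a fixed mixed-state channel whose outputs have a common spectrum, the method gives at most twice the optimal error plus $\delta$, at an additional cost factor $2^{O(\sqrt{n\log(n/\delta)})}$.
\end{abstract}

\section{Introduction}

A trellis describes a code by recording what its encoder must remember between one symbol and the next. On a classical memoryless channel, the Viterbi and BCJR algorithms turn this description into optimal decoders whose cost is proportional to the number $S$ of states \cite{viterbi,bcjr}. These algorithms use no algebraic structure. They apply equally to linear convolutional codes, to codes over non-abelian groups \cite{forneytrott}, and to trellis-coded modulation with an arbitrary constellation \cite{ungerboeck}.

On a classical-quantum (CQ) channel, the receiver must in general measure many outputs jointly to approach capacity \cite{holevo,sw}. The standard candidate for this measurement is the pretty good measurement (PGM) \cite{hausladen}. There are general quantum algorithms for the PGM and for related transformations \cite{petz,utsumi}. When they are applied directly to a code, however, their cost grows with the number of codewords or with the output dimension, and both are exponential in the blocklength.

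Belief propagation with quantum messages (BPQM) avoids this cost for structured codes on pure-state channels (PSCs) \cite{renes,rengaswamy,pr22}. Piveteau and Renes \cite{pr25} showed that a binary linear $[n,k]$ code with an $S$-state trellis can be decoded optimally on a binary PSC in time $O(nkS^4)$. Mandal and Pfister extended BPQM to symmetric $q$-ary channels \cite{mpq} and then to factor graphs over finite abelian groups, including convolutional codes \cite{mp}. These recursions rest on the fact that the characters of the group diagonalize the Gram matrix of every message. This fact is not available for a nonlinear encoder, a non-abelian group, or a constellation without symmetry. Moreover, a message on a trellis edge is described by a list of $S$ eigenvalues, so the recursion costs at least $S$ operations per section.

In this work, we remove both restrictions for block decoding. Our decoder acts on superpositions of partially decoded words, each consisting of a classical prefix and the channel outputs that have not yet been read. Consecutive prefix lengths are related by a linear constraint, and the PGM is determined by the solutions of these constraints. The system can be exponentially ill-conditioned, even for a code that is decodable almost perfectly. Our main observation is that it suffices to enforce the constraints with a finite penalty. We bound the resulting error in the trace norm, where a cut through the trellis costs only a factor $\sqrt S$. The trellis appears only in this bound. The circuit itself uses just the encoder and an upper bound on $S$.

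Our contributions are the following. In each case, the message is uniform, the encoder is causal with input alphabets of size at most $q$, and one channel output can be prepared from the inputs with $g$ gates.
\begin{enumerate}
\item On every PSC, a circuit with $\tO(g\,n^{5/2}\sqrt{qS}\,\delta^{-11/2})$ gates attains the success probability of the PGM up to an additive $\delta$ (Theorem~\ref{thm:pgm}). Its error is therefore at most twice the optimal error plus $\delta$. For group codes on covariant PSCs over any finite group, it is within $\delta$ of optimal (Corollary~\ref{cor:group}).
\item On every PSC, the optimal success probability can be attained up to $\delta$ with $2^{\poly(1/\delta)}\,\tO(g\,n^{5/2}\sqrt{qS})$ gates, with no symmetry assumption (Theorem~\ref{thm:opt}).
\item For fixed $q$ and a fixed mixed-state channel whose outputs have a common spectrum, twice the optimal error plus $\delta$ is attained at $2^{O(\sqrt{n\log(n/\delta)})}$ times the first cost (Theorem~\ref{thm:mixed}). This covers every group-covariant CQ channel.
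\item With black-box access to the encoder, $\Omega(\sqrt S)$ queries are necessary (Theorem~\ref{thm:lower}).
\end{enumerate}
To our knowledge, no decoder of size polynomial in $n$ and $S$ with such guarantees was known without abelian symmetry, and no bound sublinear in $S$ and polynomial in $n$ was known even for binary linear codes. BPQM keeps some advantages where it applies. Its dependence on $n$ is better and its dependence on the accuracy is polylogarithmic \cite{pr25}. It also gives optimal symbol decisions when block decoding fails, which turbo decoding requires. Our guarantees concern block decoding only.

Several ingredients come from earlier quantum algorithms. Writing a product of non-unitary maps as a linear system on a history space follows Berry \cite{berry}. Square-root speedups for search on trees were obtained through electrical networks by Belovs \cite{belovs} and Montanaro \cite{montanaro}, and our decoder can be viewed as an analogue in which the branches are labeled by non-orthogonal states. For classical channels, Grice and Meyer \cite{grice} applied amplitude amplification to the set of all trellis paths. Our circuits use quantum singular value transformation \cite{gslw}, and our analysis uses the Riccati recursion of linear-quadratic control \cite{kalman}.

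Section~\ref{sec:background} sets up codes, channels, and circuit tools. Section~\ref{sec:tree} analyzes the relaxed constraints on the code tree. Section~\ref{sec:decoders} constructs the three decoders, and Section~\ref{sec:applications} applies them to standard code families. Section~\ref{sec:lower} proves the lower bound.

\section{Background}\label{sec:background}

\subsection{Notation}
All Hilbert spaces are finite-dimensional. The operator, trace, and Hilbert--Schmidt norms are $\norm{X}$, $\norm{X}_1$, and $\norm{X}_2$, and $|X|=(X^\dagger X)^{1/2}$. Tensor factors equal to the identity $\mI$ are omitted. We use Mirsky's inequality $\sum_i|\sigma_i(X)-\sigma_i(X')|\le\norm{X-X'}_1$ for ordered singular values. We also use the pinching inequality $\sum_u\norm{\Pi_uX\Pi_u}_1\le\norm{X}_1$ for mutually orthogonal projectors $\Pi_u$ \cite{bhatia}. Logarithms are binary unless written as $\ln$. The notation $\tO$ hides factors polylogarithmic in $n$, $S$, $1/\delta$, the input alphabet sizes, and the output ranks.

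\subsection{Trellis Codes}
\begin{defn}
A \emph{causal encoder} of length $n$ consists of finite input alphabets $\cU_1,\dots,\cU_n$, with $1\le|\cU_t|\le q$, and maps $f_t\colon\cU_1\times\dots\times\cU_t\to\cX_t$. The message $u=(u_1,\dots,u_n)$ is uniform over its $M=\prod_t|\cU_t|$ values, and the transmitted symbols are $x_t=f_t(u_1,\dots,u_t)$.

The \emph{future} of a prefix $(u_1,\dots,u_t)$ is the multiset of strings $(x_{t+1},\dots,x_n)$ produced by its continuations. The encoder has \emph{at most $S$ states} if, for each $t$, the prefixes of length $t$ have at most $S$ distinct futures.
\end{defn}

The maps $f_t$ are arbitrary. Any encoder realized by a time-varying machine with $S$ internal states has at most $S$ states in this sense. Sections with $|\cU_t|=1$ describe parity symbols and termination.

\subsection{Quantum Preliminaries}
Symbol $x_t$ is sent through a CQ channel $W_t$ with output space $B_t$ of dimension at most $d$, where $d\ge2$. The received state is $\rho_u=\bigotimes_tW_t(x_t)$.

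\begin{defn}
The channel $W_t$ is \emph{isospectral} if
\[
W_t(x)=\sum_{e\in\cE_t}\lambda_t(e)\,\ket{\psi_t(x,e)}\bra{\psi_t(x,e)},
\]
where the vectors $\{\psi_t(x,e)\}_{e}$ are orthonormal for each $x$ and the eigenvalues $\lambda_t(e)>0$ do not depend on $x$. It is \emph{flat} if $\lambda_t$ is uniform, and it is a \emph{PSC} if $|\cE_t|=1$.
\end{defn}

The output states of a PSC are arbitrary unit vectors. A channel whose input alphabet is a group is \emph{covariant} if $W(yx)=U_yW(x)U_y^\dagger$ for a unitary representation $U$. Such a channel is isospectral. For a covariant PSC, we take $\psi(yx)=U_y\psi(x)$.

Let $\kappa=\max_t|\cU_t||\cE_t|$, so that $\kappa\le q$ for PSCs. We assume that, for each $t$, we have a circuit $V_t$ of size at most $g$ which, controlled on $(u_1,\dots,u_t,e)$, maps $\ket0$ to $\ket{\psi_t(f_t(u_1,\dots,u_t),e)}$ and restores its workspace. We take $g\ge\log(\kappa d)$. Circuit size counts arbitrary one- and two-qubit gates.

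\subsection{Pretty Good Measurement}
Let $\popt$ be the largest probability of recovering $u$ by any measurement. Let $\ppgm$ be the success probability of the PGM, whose operators are $\bar\rho^{-1/2}\rho_u\bar\rho^{-1/2}$ with $\bar\rho=\sum_u\rho_u$. Barnum and Knill \cite{bk} showed that
\begin{equation}\label{eq:bk}
\ppgm\ge\popt^2,\qquad\text{and hence}\qquad 1-\ppgm\le2(1-\popt).
\end{equation}

Let $A$ be an operator from a space $\cK$ to the output space, and let $\{\Pi_u\}$ be a projective measurement on $\cK$. For an operator $X$ on $\cK$, put $\Phi(X)=\sum_u\norm{\Pi_uX\Pi_u}_2^2$. Given a contraction $U$ from $\cK$ to the output space, the \emph{decoder $U$} applies a unitary dilation of $U^\dagger$ to the received state and then measures $\{\Pi_u\}$.

\begin{lem}\label{lem:success}
Let $c>0$ and suppose that $\rho_u\ge A\Pi_uA^\dagger/c$ for all $u$.
\begin{enumerate}
\item[(a)] The decoder $U$ succeeds with probability at least $\Phi(U^\dagger A)/(cM)$.
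\item[(b)] If $\rho_u=A\Pi_uA^\dagger/c$ for all $u$, then $\ppgm=\Phi(|A|)/(cM)$.
\item[(c)] With $\nu=\max_u\norm{A\Pi_u}$, we have $\Phi(U^\dagger A)\ge\Phi(|A|)-2\nu\,\norm{U^\dagger A-|A|}_1$.
\end{enumerate}
\end{lem}
\begin{proof}
Part (a) follows from $\Tr(U\Pi_uU^\dagger A\Pi_uA^\dagger)=\norm{\Pi_uU^\dagger A\Pi_u}_2^2$. For (b), the PGM operators are $V\Pi_uV^\dagger$ with $V=(AA^\dagger)^{-1/2}A$, and $V^\dagger A=|A|$. For (c), put $X_u=\Pi_uU^\dagger A\Pi_u$ and $X'_u=\Pi_uV^\dagger A\Pi_u$. Then $\norm{X'_u}\le\nu$, so $\norm{X_u}_2^2\ge\norm{X'_u}_2^2-2\nu\norm{X_u-X'_u}_1$. Summing over $u$ and using the pinching inequality gives the claim.
\end{proof}

The next fact is well known \cite{emv}. We include its short proof.

\begin{lem}\label{lem:symmetric}
Let $\rho_u=\ket{\psi_u}\bra{\psi_u}$. If the Gram matrix of the vectors $\psi_u$ is invariant under a transitive group of permutations of the messages, then $\ppgm=\popt$.
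\end{lem}
\begin{proof}
Let $A=\sum_u\ket{\psi_u}\bra u$. The matrix $|A|$ is also invariant, so its diagonal entries have a common value $\Lambda$, and $\ppgm=\Lambda^2$. Put $\Sigma=(AA^\dagger)^{1/2}$, with the inverse taken on its support. Then $\bra{\psi_u}\Sigma^{-1}\ket{\psi_u}=\Lambda$, which gives $\rho_u\le\Lambda\Sigma$. Hence every measurement succeeds with probability at most $\Lambda\Tr\Sigma/M=\Lambda^2$.
\end{proof}

\subsection{Encodings and Matrix Functions}
An \emph{encoding} of a contraction $X$ is a unitary circuit whose block between an input subspace and an output subspace equals $X$, together with circuits that test membership in these subspaces. Adjoints, products, and convex combinations of encoded contractions have encodings that use each constituent once \cite{gslw}.

Let $X=\sum_i\sigma_i\ket{l_i}\bra{r_i}$ be a singular value decomposition. We write $\varphi(X)=\sum_i\varphi(\sigma_i)\ket{l_i}\bra{r_i}$ for an odd function $\varphi$, and $\varphi(X)=\varphi(|X|)$ for an even one. We use two published results.

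\begin{lem}[{\cite[Corollary 18]{gslw}} and {\cite[Theorem 8.2]{trefethen}}]\label{lem:qsvt}
Call a function \emph{admissible} if it is even or odd and maps $[-1,1]$ into $[-1,1]$.
\begin{enumerate}
\item[(a)] If $p$ is an admissible polynomial of degree $m$, then $p(X)$ has an encoding made of $O(m)$ uses of an encoding of $X$, its inverse, its membership tests, and single-qubit gates. It needs $O(1)$ additional qubits.
\item[(b)] Let $\varphi$ be admissible, analytic, and bounded by $2$ on the strip $|\operatorname{Im}z|\le w$, where $w\le1$. Then $\varphi$ is within $\eps$ on $[-1,1]$ of an admissible polynomial of the same parity and of degree $O(w^{-1}\log(2/(w\eps)))$.
\end{enumerate}
\end{lem}
The polynomial in (b) is a rescaled truncation of the Chebyshev series. The gate angles in (a) depend only on $p$ and can be computed classically in time polynomial in its degree.

We will work with the odd functions
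\[
h(X)=X(\mI+X^\dagger X)^{-1},\qquad s_\theta(X)=X(\theta^2\mI+X^\dagger X)^{-1/2},\quad\theta>0.
\]
Both take values in the contractions.

\begin{lem}\label{lem:lipschitz}
We have $\norm{h(X)-h(X')}_1\le\norm{X-X'}_1$ and $\norm{s_\theta(X)-s_\theta(X')}_1\le\theta^{-1}\norm{X-X'}_1$.
\end{lem}
\begin{proof}
Let $\widehat X=\left(\begin{smallmatrix}0&X\\X^\dagger&0\end{smallmatrix}\right)$, so that $\norm{\widehat X}_1=2\norm X_1$. For $h_\mu(X)=X(\mu^2\mI+X^\dagger X)^{-1}$, we have
\[
\widehat{h_\mu(X)}=\tfrac12\big[(\widehat X-i\mu)^{-1}+(\widehat X+i\mu)^{-1}\big].
\]
The resolvent identity gives $\norm{h_\mu(X)-h_\mu(X')}_1\le\mu^{-2}\norm{X-X'}_1$. The first claim is the case $\mu=1$. The second follows from $s_\theta=\frac2\pi\int_0^\infty h_{\sqrt{\theta^2+y^2}}\,dy$ and $\frac2\pi\int_0^\infty(\theta^2+y^2)^{-1}dy=\theta^{-1}$.
\end{proof}

\section{Relaxed Constraints on the Code Tree}\label{sec:tree}

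By Lemma~\ref{lem:success}, it is enough to encode a contraction $U$ such that $U^\dagger A$ is close to $|A|$ in the trace norm. We first factor $A$ along the code tree. We then relax the constraints that link the factors, bound the effect of this relaxation, and implement the relaxed system.

\subsection{Weighted Code Trees}
\begin{defn}
A \emph{weighted code tree} consists of weights $\omega_t(e)>0$ and of sets $\cP_t$, $0\le t\le n$, of strings $p=((u_1,e_1),\dots,(u_t,e_t))$. The set $\cP_0$ contains the empty string, and deleting the last entry of $p\in\cP_t$ gives a string $p^-\in\cP_{t-1}$. Let $\cK_t$ have orthonormal basis $\cP_t$, and define
\[
T_t\colon\cK_t\to\cK_{t-1}\otimes B_t,\qquad
T_t\ket p=\omega_t(e_t)\,\ket{p^-}\otimes\ket{\psi_t(f_t(u_1,\dots,u_t),e_t)}.
\]
Put $T_{j,t}=T_{j+1}\cdots T_t$, with $T_{t,t}=\mI$, and $A=T_{0,n}$. The \emph{full tree} contains all strings and has all weights equal to one.
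\end{defn}

For a PSC and the full tree, the columns of $A$ are the received states of the $M$ messages. Proper subsets of strings and nonuniform weights will be needed only for mixed states.

For $p\in\cP_t$, let $R_p=(\bra p\otimes\mI)T_{t,n}$. Its nonzero columns are the weighted output vectors on $B_{t+1}\otimes\dots\otimes B_n$ that belong to the continuations of $p$. Distinct prefixes have disjoint sets of continuations.

\begin{defn}\label{def:bounded}
The tree is \emph{$(S,N)$-bounded} if there are numbers $a_t$ and $b_t$ with the following properties.
\begin{enumerate}
\item[(i)] For all $j\le t\le n$, we have $\norm{T_{j,t}}_2^2\le a_t$. Moreover, $a_n\le N$.
\item[(ii)] For all $t<n$ and $p\in\cP_t$, we have $\norm{R_p}_1\le b_t$. Moreover, $a_tb_t\le N$.
\item[(iii)] For each $t<n$, the operator $R_pR_p^\dagger$ takes at most $S$ values as $p$ ranges over $\cP_t$.
\end{enumerate}
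\end{defn}
Taking $t=n$ and $j\in\{0,n\}$ in (i) gives
\begin{equation}\label{eq:sizes}
|\cP_n|\le N,\qquad\norm A_2^2\le N,\qquad\norm A_1\le N.
\end{equation}

\begin{lem}\label{lem:full}
If the encoder has at most $S$ states, then its full tree is $(S,|\cP_n|)$-bounded.
\end{lem}
\begin{proof}
All columns of $T_{j,t}$ and all nonzero columns of $R_p$ are unit vectors. Thus we may take $a_t=|\cP_t|$ and $b_t=|\cP_n|/|\cP_t|$. The operator $R_pR_p^\dagger$ is the sum, over the future of the input prefix, of the tensor products of the support projectors of $W_{t+1}(x_{t+1}),\dots,W_n(x_n)$. It therefore depends only on that future.
\end{proof}

These conditions do not bound the operator norm of $A$ by a polynomial in $n$ and $S$.

\begin{example}
Send $n$ uncoded symbols from an alphabet of size $q=n^2$. Suppose that two symbols give the same pure state and that all other pairs give orthogonal states. Then $S=1$ and $\popt=(1-1/q)^n\ge1-1/n$, but $\norm A=2^{n/2}$.
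\end{example}

\subsection{The Relaxed System}
Let $\cH_t=\cK_t\otimes B_{t+1}\otimes\dots\otimes B_n$ and $\cH=\bigoplus_{t=0}^n\cH_t$. Level $0$ is the output space of the channel, and level $n$ is $\cK_n$. A vector $\xi=(\xi_0,\dots,\xi_n)$ that satisfies $\xi_{t-1}=T_t\xi_t$ for all $t$ has $\xi_0=A\xi_n$. We replace these equations by a penalty.

Fix $r>0$ and $0<\beta\le1/n$. Set $\beta_0=\beta_n=1$ and $\beta_t=\beta$ for $0<t<n$. Define a positive definite operator $Q$ on $\cH$ by
\begin{equation}\label{eq:Q}
\bra\xi Q\ket\xi=\sum_{t=0}^n\beta_t\norm{\xi_t}^2+\frac1r\sum_{t=1}^n\norm{\xi_{t-1}-T_t\xi_t}^2 .
\end{equation}
Let $\Theta\colon\cH_n\to\cH_0$ be the corresponding block of $Q^{-1}$. To describe it, define operators $Y_t$ and $F_t$ on $\cK_t$, and operators $\tA_t\colon\cK_t\to B_1\otimes\dots\otimes B_t$, by $Y_0=\tA_0=1$ and
\begin{equation}\label{eq:riccati}
F_t=(\mI+rY_t)^{-1},\qquad
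Y_{t+1}=\beta_{t+1}\mI+T_{t+1}^\dagger Y_tF_tT_{t+1},\qquad
\tA_{t+1}=\tA_tF_tT_{t+1}.
\end{equation}
Write $\tA=\tA_n$. Thus $\tA$ is obtained from $A$ by inserting a filter $F_t$ at every level.

\begin{lem}\label{lem:elimination}
We have $\Theta=\tA Y_n^{-1}$ and $Y_n\ge\mI+\tA^\dagger\tA$. For every $t$,
\begin{equation}\label{eq:sandwich}
\tA_t^\dagger\tA_t\;\le\;Y_t\;\le\;\sum_{j=0}^t\beta_j\,T_{j,t}^\dagger T_{j,t}.
\end{equation}
\end{lem}
\begin{proof}
For $Y\ge0$, the minimum over $y$ of $\bra yY\ket y+r^{-1}\norm{y-z}^2$ equals $\bra zY(\mI+rY)^{-1}\ket z$, and it is attained at $y=(\mI+rY)^{-1}z$. Consider the terms of \eqref{eq:Q} that involve only $\xi_0,\dots,\xi_t$, and fix $\xi_t$. By induction on $t$, their sum has minimum $\bra{\xi_t}Y_t\ket{\xi_t}$. The minimizer satisfies $\xi_{j-1}=F_{j-1}T_j\xi_j$ for $1\le j\le t$, and hence $\xi_0=\tA_t\xi_t$.

Keeping only the term $\norm{\xi_0}^2$ at the minimizer gives the lower bound in \eqref{eq:sandwich}. For $t=n$, keeping $\norm{\xi_n}^2$ as well gives $Y_n\ge\mI+\tA^\dagger\tA$. The trial vector $\xi_j=T_{j,t}\xi_t$ gives the upper bound.

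Finally, for $v\in\cH_n$, the vector $Q^{-1}v$ minimizes $\bra\xi Q\ket\xi-2\re\langle v|\xi_n\rangle$. It therefore has $\xi_n=Y_n^{-1}v$ and $\xi_0=\tA Y_n^{-1}v$.
\end{proof}

\subsection{The Effect of the Relaxation}
The next lemma is the only place where the number of states is used. The filter $F_t$ mainly suppresses directions in which $Y_t$ is large. Since the trace of $Y_t$ is bounded, the suppressed part has small trace norm.

\begin{lem}\label{lem:hybrid}
For an $(S,N)$-bounded tree, $\norm{A-\tA}_1\le n\sqrt{rS}\,N$.
\end{lem}
\begin{proof}
The operator $\tA_tT_{t,n}$ equals $A$ for $t=0$ and $\tA$ for $t=n$. By \eqref{eq:riccati},
\begin{equation}\label{eq:telescope}
A-\tA=\sum_{t=0}^{n-1}(E_t\otimes\mI)\,T_{t,n},\qquad E_t=\tA_t(\mI-F_t),
\end{equation}
where $E_t$ is an operator on $\cK_t$ alone, with values in $B_1\otimes\dots\otimes B_t$. Fix $t<n$.

By \eqref{eq:sandwich}, $E_t^\dagger E_t\le Y_t(\mI-F_t)^2$. For $y\ge0$, we have $\sqrt y\cdot ry/(1+ry)\le\frac12\sqrt r\,y$. Using \eqref{eq:sandwich} again, we get
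\begin{equation}\label{eq:Et}
\norm{E_t}_1\le\Tr\big[Y_t^{1/2}(\mI-F_t)\big]\le\tfrac12\sqrt r\,\Tr Y_t\le\tfrac12\sqrt r\,(1+n\beta)a_t\le\sqrt r\,a_t .
\end{equation}

Partition $\cP_t$ into at most $S$ classes on which $R_pR_p^\dagger$ is constant. For class $s$, let $P_s$ be the projector onto its span and let $\Omega_s$ be the common value. The operator $X_s=(E_tP_s\otimes\mI)T_{t,n}$ satisfies
\[
X_sX_s^\dagger=\sum_{p\text{ in class }s}E_t\ket p\bra pE_t^\dagger\otimes R_pR_p^\dagger=E_tP_sE_t^\dagger\otimes\Omega_s .
\]
Hence $\norm{X_s}_1=\norm{E_tP_s}_1\Tr\Omega_s^{1/2}\le b_t\norm{E_tP_s}_1$.

For a unit vector $v$, the Cauchy--Schwarz inequality gives $\sum_s\norm{P_sv}\le\sqrt S$. Applying this to each term of a singular value decomposition of $E_t$ gives $\sum_s\norm{E_tP_s}_1\le\sqrt S\,\norm{E_t}_1$. Together with \eqref{eq:Et}, this yields
\[
\norm{(E_t\otimes\mI)T_{t,n}}_1\le\sum_s\norm{X_s}_1\le\sqrt{rS}\,a_tb_t\le\sqrt{rS}\,N.
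\]
Summing in \eqref{eq:telescope} completes the proof.
\end{proof}

\begin{lem}\label{lem:theta}
For an $(S,N)$-bounded tree, $\norm{\Theta-h(A)}_1\le(2n\sqrt{rS}+n\beta)N$.
\end{lem}
\begin{proof}
Put $J=\mI+\tA^\dagger\tA$ and $C=J^{-1/2}Y_nJ^{-1/2}$. By Lemma~\ref{lem:elimination}, $C\ge\mI$ and
\[
h(\tA)-\Theta=\tA J^{-1/2}\,(\mI-C^{-1})\,J^{-1/2}.
\]
The two outer factors are contractions, and $1-1/y\le\ln y$. Therefore
\[
\norm{h(\tA)-\Theta}_1\le\ln\det C=\ln\det Y_n-\ln\det J .
\]
By \eqref{eq:sandwich}, $Y_n\le\mI+A^\dagger A+\Delta$, where $\Delta=\beta\sum_{0<j<n}T_{j,n}^\dagger T_{j,n}$ has trace at most $n\beta N$. Since $\mI+A^\dagger A\ge\mI$, it follows that
\[
\ln\det Y_n\le\ln\det(\mI+A^\dagger A)+n\beta N .
\]
The function $\sigma\mapsto\ln(1+\sigma^2)$ is $1$-Lipschitz. Thus Mirsky's inequality gives
\[
\ln\det(\mI+A^\dagger A)-\ln\det J\le\norm{A-\tA}_1 .
\]
Finally, $\norm{h(A)-h(\tA)}_1\le\norm{A-\tA}_1$ by Lemma~\ref{lem:lipschitz}. The claim now follows from Lemma~\ref{lem:hybrid}.
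\end{proof}

\subsection{Circuit Implementation}\label{sec:circuit}
We use a clock register and, at each position $i$, a symbol register $K_i$ and an output register $B_i$. In the level $\cH_t$, the clock reads $t$, the registers $K_1,\dots,K_t$ hold a string of $\cP_t$, and $B_{t+1},\dots,B_n$ are arbitrary. All other registers are zero.

Let $\alpha=\sqrt\kappa\,\max\{1,\max_{t,e}\omega_t(e)\}$. The following operations encode $T_t/\alpha$.
\begin{enumerate}
\item Apply $V_t$ to $B_t$, controlled on the symbol registers.
\item Rotate a flag qubit so that it stays at zero with amplitude $\omega_t(e_t)\sqrt{|\cU_t||\cE_t|}/\alpha$.
\item Apply to $K_t$ the inverse of a circuit that prepares the uniform superposition on $\cU_t\times\cE_t$.
\item Decrease the clock by one.
\end{enumerate}
Indeed, the third operation takes each symbol to zero with amplitude $(|\cU_t||\cE_t|)^{-1/2}$. Controlling on the clock encodes $T/\alpha$, where $T$ acts as $T_t$ on level $t\ge1$ and as zero on level $0$.

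Let $L=\Pi_{<n}-T$, where $\Pi_{<n}$ projects onto the levels below $n$, and let $D$ multiply level $t$ by $\beta_t$. Then $Q=D+L^\dagger L/r$. A convex combination and a rotation controlled by the clock give an encoding of
\[
L_0=\frac{\sqrt\beta}{1+\alpha}\,LD^{-1/2}.
\]
One use of this encoding or its inverse, with its membership tests, will be called a \emph{step}. If the tree contains all strings and the weights depend only on $t$, a step takes $\tO(ng)$ gates.

\begin{lem}\label{lem:circuit}
Let the tree be $(S,N)$-bounded and let $0<\zeta<1$. There is a contraction $\Theta'$ with $\norm{\Theta'-h(A)}_1\le\zeta N$ that has an encoding using
\[
O\big(\alpha\,n^{3/2}\sqrt S\,\zeta^{-3/2}\log(2\alpha nS/\zeta)\big)
\]
steps.
\end{lem}
\begin{proof}
Choose $\beta=\zeta/(4n)$ and $\sqrt r=\zeta/(8n\sqrt S)$. By Lemma~\ref{lem:theta}, $\norm{\Theta-h(A)}_1\le\zeta N/2$. With $\gamma=\sqrt{\beta r}/(1+\alpha)$, we have
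\[
Q^{-1}=D^{-1/2}\,\varphi(L_0)\,D^{-1/2},\qquad\varphi(z)=\frac{\gamma^2}{\gamma^2+z^2}.
\]
Since $\beta_0=\beta_n=1$, the operator $\Theta$ is the block of $\varphi(L_0)$ from level $n$ to level $0$, with no further normalization.

The function $\varphi$ is admissible and is bounded by $4/3$ on $|\operatorname{Im}z|\le\gamma/2$. Lemma~\ref{lem:qsvt} therefore gives an encoding of a contraction $\Theta'$ with $\norm{\Theta'-\Theta}\le\zeta/2$, using $O(\gamma^{-1}\log(1/(\gamma\zeta)))$ steps. The difference has rank at most $|\cP_n|\le N$, so its trace norm is at most $\zeta N/2$. It remains to note that $\gamma^{-1}=16(1+\alpha)n^{3/2}\sqrt S\,\zeta^{-3/2}$.
\end{proof}

The operators $h(A)$ and $A$ have the same singular vectors. We can therefore approximate the polar factor of $A$ by raising the singular values of $\Theta'$ toward one. The number of uses of $\Theta'$ needed for this does not depend on $S$.

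\begin{lem}\label{lem:polar}
Let the tree be $(S,N)$-bounded and let $0<\theta<1$. There is a contraction $U$ with $\norm{U^\dagger A-|A|}_1\le4\theta N$ that has an encoding using
\[
O\big(\alpha\,n^{3/2}\sqrt S\,\theta^{-11/2}\log^2(2\alpha nS/\theta)\big)
\]
steps.
\end{lem}
\begin{proof}
Take $\Theta'$ from Lemma~\ref{lem:circuit} with $\zeta=\theta^3/2$. Put $U_0=s_\theta(h(A))$ and $U_1=s_\theta(\Theta')$.

For $y>0$, we have $1-s_\theta(y)\le\theta/y$. The eigenvalue of $|A|-U_0^\dagger A$ that belongs to a singular value $\sigma$ of $A$ thus lies in $[0,\theta(1+\sigma^2)]$. By \eqref{eq:sizes},
\[
\norm{U_0^\dagger A-|A|}_1\le2\theta N .
\]

By Lemma~\ref{lem:lipschitz}, $\norm{U_1-U_0}_1\le\theta^2N/2$. Since $\norm{U_1-U_0}\le2$, we get $\norm{U_1-U_0}_2^2\le\theta^2N$. Hence
\[
\norm{(U_1-U_0)^\dagger A}_1\le\norm{U_1-U_0}_2\norm A_2\le\theta N .
\]

On the strip $|\operatorname{Im}z|\le\theta/2$, the function $s_\theta$ is analytic. It is bounded there by one, because $|z\pm i\theta|\ge|z|$. Lemma~\ref{lem:qsvt} gives an encoding of a contraction $U$ with $\norm{U-U_1}\le\theta$ from $O(\theta^{-1}\log(2/\theta))$ uses of $\Theta'$. By \eqref{eq:sizes}, $\norm{(U-U_1)^\dagger A}_1\le\theta N$. Adding the three errors completes the proof.
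\end{proof}

\section{Block Decoders}\label{sec:decoders}

In this section, the encoder is causal and has at most $S$ states, and $0<\delta<1$. The projector $\Pi_u$ on $\cK_n$ selects the strings whose input part is $u$.

\subsection{Attaining the Pretty Good Measurement}
\begin{theorem}\label{thm:pgm}
Let $W_1,\dots,W_n$ be arbitrary PSCs or, more generally, flat channels. There is a decoding circuit with
\[
\tO\big(g\,n^{5/2}\sqrt{\kappa S}\,\delta^{-11/2}\big)
\]
gates that recovers the message with probability at least $\ppgm-\delta$. In particular, its block error probability is at most $2(1-\popt)+\delta$. It uses $O(n\log(\kappa d))$ qubits in addition to the workspace of the circuits $V_t$.
\end{theorem}
\begin{proof}
Use the full tree, and let $c=\prod_t|\cE_t|$. Then $\rho_u=A\Pi_uA^\dagger/c$ and $\alpha=\sqrt\kappa$. The columns of $A$ that belong to one message are orthonormal, so $\nu=1$. By Lemma~\ref{lem:full}, the tree is $(S,cM)$-bounded.

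Take $U$ from Lemma~\ref{lem:polar} with $\theta=\delta/8$. The decoder places the received state at level $0$, runs the inverse of the encoding of $U$, and measures the symbol registers. By Lemma~\ref{lem:success}, it succeeds with probability at least $\ppgm-8\theta$. The error bound follows from \eqref{eq:bk}, and the gate and qubit counts follow from Section~\ref{sec:circuit}.
\end{proof}

\subsection{Attaining the Optimal Measurement}
Without symmetry, the optimal measurement for pure states is a PGM with modified prior weights \cite{belavkin}. There is one weight for each of the exponentially many messages. We hold these weights as an encoded diagonal matrix and optimize them by the Frank--Wolfe method \cite{fw}. The number of iterations depends only on $\delta$.

\begin{theorem}\label{thm:opt}
Let $W_1,\dots,W_n$ be arbitrary PSCs. There is a decoding circuit with
\[
2^{\poly(1/\delta)}\;\tO\big(g\,n^{5/2}\sqrt{qS}\big)
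\]
gates that recovers the message with probability at least $\popt-\delta$.
\end{theorem}
\begin{proof}
Put $\eps=\delta/12$. For the full tree, $A=\sum_u\ket{\psi_u}\bra u$, where $\psi_u$ is the received state.

\emph{A bounded substitute for $A$.} Multiply the weight of the last level by $\eps$. The resulting tree is still $(S,M)$-bounded, and its operator is $\eps A$. Let $\Theta'$ be given by Lemma~\ref{lem:circuit} with $\zeta=\eps^2/2$, and put $A'=\Theta'/\eps$. Since $0\le\sigma-h(\eps\sigma)/\eps\le\eps\sigma^2/2$, we obtain
\begin{equation}\label{eq:Aprime}
\norm{A'-A}_1\le\eps M,\qquad\norm{A'}\le1/\eps .
\end{equation}

\emph{A concave objective.} For $z\in[0,1]^M$, put $Z=\diag(z)$ and
\[
G(z)=\frac1M\Big(2\Tr\big[(\eps^2\mI+A'ZA'^\dagger)^{1/2}-\eps\mI\big]-\Tr Z\Big).
\]
This function is concave. Its maximum $G^*$ is at most $2\norm{A'}_1/M\le4$. We claim that
\begin{equation}\label{eq:Gstar}
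G^*\ge\popt-4\eps .
\end{equation}
Let $\{\Lambda_u\}$ be an optimal measurement. Set $z_u=\bra{\psi_u}\Lambda_u\ket{\psi_u}$ and $m_u=\Lambda_u\psi_u/\sqrt{z_u}$, with $m_u=0$ if $z_u=0$. Then $\ket{m_u}\bra{m_u}\le\Lambda_u$, so $\sum_u\ket{m_u}\bra u$ is a contraction. Since $\langle m_u|\psi_u\rangle=\sqrt{z_u}$, this gives $\norm{AZ^{1/2}}_1\ge\Tr Z=M\popt$. By \eqref{eq:Aprime}, $\norm{A'Z^{1/2}}_1\ge M(\popt-\eps)$. The operator $A'Z^{1/2}$ has at most $M$ nonzero singular values, and $\sqrt{\eps^2+\sigma^2}-\eps\ge\sigma-\eps$. This proves \eqref{eq:Gstar}.

With respect to the inner product $\frac1M\sum_uy_uz_u$, the gradient of $G$ is
\[
\nabla_u(z)=\bra uA'^\dagger(\eps^2\mI+A'ZA'^\dagger)^{-1/2}A'\ket u-1,
\]
and $|\nabla_u(z)|\le\eps^{-3}$. For $X\ge0$, we have $(\eps^2+X)^{-1/2}=\frac2\pi\int_0^\infty(\eps^2+y^2+X)^{-1}dy$. By the resolvent identity, this is a Lipschitz function of $X$ in the operator norm, with constant $1/(2\eps^3)$. Therefore
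\begin{equation}\label{eq:smooth}
\norm{\nabla(z)-\nabla(z')}_\infty\le\eps^{-7}\norm{z-z'}_\infty .
\end{equation}

\emph{The iteration.} Let $\chi(x)=\min\{1,\max\{0,x/\eps\}\}$ and $\eta=\eps^8$. Start from $z=0$. Given $z$, choose any $y\in[0,1]^M$ such that
\begin{equation}\label{eq:direction}
|y_u-\chi(\nabla_u(z))|\le\eps^4/2\qquad\text{for all }u,
\end{equation}
and replace $z$ by $z'=(1-\eta)z+\eta y$. Condition \eqref{eq:direction} implies $y_u\nabla_u\ge\max\{\nabla_u,0\}-\eps$. By concavity, the inner product of $\nabla(z)$ with $y-z$ is then at least $G^*-G(z)-\eps$. Using \eqref{eq:smooth}, we find
\[
G^*-G(z')\le(1-\eta)\big(G^*-G(z)\big)+\eta\eps+\eta^2\eps^{-7}=(1-\eta)\big(G^*-G(z)\big)+2\eta\eps .
\]
After $\lceil\eta^{-1}\ln(4/\eps)\rceil$ iterations, we have $G(z)\ge G^*-3\eps$.

\emph{Encoding the iterates.} Suppose that $Z$ has an encoding. Then so does the positive contraction $X=\Theta'Z\Theta'^\dagger$, and
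\[
\eps^3(\nabla_u(z)+1)=\bra u\Theta'^\dagger\,\eps^2(\eps^4\mI+X)^{-1/2}\,\Theta'\ket u .
\]
The diagonal part of an encoded matrix also has an encoding. To obtain it, add the basis index into a zero register, apply the given encoding, subtract the basis index, and require that register to be zero.

By Jackson's theorem, a function from $[0,1]$ to $[0,1]$ that is H\"older continuous with exponent $1/2$ and constant $\poly(1/\eps)$ can be approximated to within any fixed power of $\eps$ by an even polynomial of degree $\poly(1/\eps)$ with values in $[0,1]$. Apply such an approximation of $x\mapsto\eps^2(\eps^4+x)^{-1/2}$ to $X$ by Lemma~\ref{lem:qsvt}(a). Multiply by $\Theta'^\dagger$ and $\Theta'$, and take the diagonal part. Then apply such an approximation of $x\mapsto\chi(x/\eps^3-1)$.

The result is an exact encoding of $\diag(y)$ for some $y\in[0,1]^M$ that satisfies \eqref{eq:direction}. A convex combination encodes $\diag(z')$. Each iteration uses $\Theta'$ and the previous encoding $\poly(1/\eps)$ times. The last iterate therefore needs $2^{\poly(1/\eps)}$ uses of $\Theta'$, and the other gates are within the same bound.

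\emph{The decoder.} Applying a polynomial approximation of the square root to the last iterate gives an encoding of $\diag(w)$, where $w\in[0,1]^M$ and $|w_u^2-z_u|\le\eps^4$. Since $|\nabla_u|\le\eps^{-3}$, we have $G(w^2)\ge G^*-4\eps$. Let
\[
U_1=s_\eps(A'\diag(w))=s_{\eps^2}(\Theta'\diag(w)).
\]
The inequality $\sigma^2/\sqrt{\eps^2+\sigma^2}\ge\sqrt{\eps^2+\sigma^2}-\eps$ gives
\[
2\Tr\big(U_1^\dagger A'\diag(w)\big)-\sum_uw_u^2\ge M\,G(w^2).
\]
By Lemma~\ref{lem:qsvt}, we can encode a contraction $U$ with $\norm{U-U_1}\le\eps$. Replacing $A'$ by $A$, and then $U_1$ by $U$, changes the trace by at most $2\eps M$. Since $|a|^2\ge2w_u\re a-w_u^2$ for every complex $a$, the decoder $U$ succeeds with probability at least
\[
\frac1M\sum_u|\bra uU^\dagger A\ket u|^2\ge G(w^2)-4\eps\ge G^*-8\eps\ge\popt-12\eps .\qedhere
\]
\end{proof}

Both theorems also apply to heralded mixtures of PSCs, in which a classical label independent of the input selects the PSC and is given to the receiver \cite{mp}. The receiver reads the labels and runs the decoder for the selected channels. The quantities $\ppgm$ and $\popt$ are the averages of their conditional values, so the guarantees are unchanged.

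\subsection{Mixed-State Channels}
For a general isospectral channel, the eigenvectors of a received state carry unequal weights. We keep only those whose prefixes are all typical. The remaining spread of the weights causes a subexponential overhead, which we do not know how to remove.

\begin{theorem}\label{thm:mixed}
Fix $q$ and an isospectral channel $W$, used at all $n\ge2$ positions. There is a decoding circuit with
\[
2^{O(\sqrt{n\log(n/\delta)})}\;\tO\big(g\sqrt S\,\delta^{-11/2}\big)
\]
gates whose block error probability is at most $2(1-\popt)+\delta$. The implied constants depend only on $q$ and $W$.
\end{theorem}
\begin{proof}
Let $\lambda(e)$, $e\in\cE$, be the eigenvalues, and let $H$ be their Shannon entropy. Use the weights $\omega(e)=(2^H\lambda(e))^{1/2}$. Let $m_j(e)$ count the occurrences of $e$ among $e_1,\dots,e_j$. Let $\cP_t$ consist of the strings that satisfy
\[
\big|m_j(e)-\lfloor j\lambda(e)\rfloor\big|\le\tau\qquad\text{for all }j\le t\text{ and }e\in\cE .
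\]
By Hoeffding's inequality and a union bound, there is an integer $\tau=O(\sqrt{n\log(n/\delta)})$ for which $n$ independent samples from $\lambda$ violate these conditions with probability $\delta_0\le\delta/6$. Testing the conditions takes $\tO(n)$ gates. Thus a step still takes $\tO(ng)$ gates, and $\alpha=O(1)$.

Put $K=2^{(\tau+1)\sum_e|\log\lambda(e)|}$. For a string in $\cP_t$,
\[
\prod_{i\le t}\omega(e_i)^2=2^{\sum_e(m_t(e)-t\lambda(e))\log\lambda(e)}\in[K^{-1},K].
\]
The product over any segment of such a string therefore lies in $[K^{-2},K^2]$. In particular, each allowed segment $(e_{j+1},\dots,e_{j+\ell})$ has probability at least $K^{-2}2^{-\ell H}$, so there are at most $K^22^{\ell H}$ of them. With $M_t=\prod_{i\le t}|\cU_i|$, counting columns and bounding their norms shows that we may take
\[
a_t=K^4M_t2^{tH},\qquad b_t=K^3(M/M_t)2^{(n-t)H}.
\]
The operator $R_pR_p^\dagger$ depends only on the future of the input prefix and on the counts $m_t(\cdot)$. With $c=2^{nH}$, the tree is therefore $(S(n+1)^{|\cE|},K^7cM)$-bounded. The columns that belong to one message are orthogonal, so $\nu\le K$.

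The operator $A\Pi_uA^\dagger/c$ is at most $\rho_u$ and has trace $1-\delta_0$. After normalization, it is within trace distance $\delta_0$ of $\rho_u$. Applying Lemma~\ref{lem:success}(b) and \eqref{eq:bk} to the normalized ensemble gives
\[
\frac{\Phi(|A|)}{cM}\ge(1-\delta_0)(\popt^2-2\delta_0)\ge\popt^2-3\delta_0 .
\]
Take $U$ from Lemma~\ref{lem:polar} with $\theta=\delta/(16K^8)$. By Lemma~\ref{lem:success}(a) and (c), the decoder $U$ succeeds with probability at least $\popt^2-3\delta_0-8\theta K^8\ge\popt^2-\delta$. The gate count follows because $K=2^{O(\tau)}$ and polynomial factors in $n$ are absorbed by the exponential.
\end{proof}

\section{Applications to Decoding}\label{sec:applications}

\subsection{Group Codes over Arbitrary Finite Groups}
A group code over a finite group $\cG$ is a subgroup $\cC\le\cG^n$. Let $\cC_{\le t}$ and $\cC_{>t}$ be the subgroups of codewords supported on the first $t$ and the last $n-t$ positions. The minimal trellis of $\cC$ has
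\[
S(\cC)=\max_t\frac{|\cC|}{|\cC_{\le t}|\,|\cC_{>t}|}
\]
states at its widest level \cite{forneytrott}.

\begin{cor}\label{cor:group}
Fix a finite group $\cG$, not necessarily abelian, and a $\cG$-covariant PSC. For every group code $\cC\le\cG^n$, a uniform codeword can be recovered with probability at least $\popt-\delta$ by a circuit with $\tO(n^{7/2}\sqrt{S(\cC)}\,\delta^{-11/2})$ gates on $O(n)$ qubits.
\end{cor}
\begin{proof}
For each $t$, choose representatives $c_t(u_t)$, $u_t\in\cU_t$, of the cosets of $\cC_{>t}$ in $\cC_{>t-1}$. There are at most $|\cG|$ of them. Every codeword has a unique factorization $c_1(u_1)\cdots c_n(u_n)$, and its $t$-th symbol depends only on $u_1,\dots,u_t$. This is a causal encoder with $g=O(n)$.

The future of a prefix is a coset of $\cC_{>t}$ inside the projection of $\cC$ onto the last $n-t$ positions. That projection has order $|\cC|/|\cC_{\le t}|$, so the encoder has at most $S(\cC)$ states. By covariance, the Gram matrix of the received states is invariant under left multiplication by $\cC$. The claim follows from Lemma~\ref{lem:symmetric} and Theorem~\ref{thm:pgm}.
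\end{proof}

For binary linear codes, this reduces the dependence on the number of states from $S^4$ in \cite{pr25} to $\sqrt S$, at the price of a worse dependence on $n$ and $\delta$. Every linear $[n,k]$ code over $\mathbb F_q$ has $S(\cC)\le q^{\min\{k,n-k\}}$ \cite{wolf}. For fixed $q$ and $\delta$ and any fixed covariant CQ channel, Theorem~\ref{thm:mixed} thus gives at most twice the optimal error plus $\delta$ with $q^{\min\{k,n-k\}/2+o(n)}$ gates.

\subsection{Convolutional Codes and Coded Modulation}
Consider the shift-register encoder of \cite{mp}. It reads symbols from $\cG$, stores the last $m$ of them, and emits a fixed number of homomorphic images of the register and the current input. We initialize and terminate it with the identity element. Here $S\le|\cG|^m$, and $g=O(m)$ for fixed alphabets and a fixed channel. On a covariant PSC, Lemma~\ref{lem:symmetric} applies to the group of messages. Hence Theorem~\ref{thm:pgm} comes within $\delta$ of the optimal block success probability with
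\[
\tO\big(m\,n^{5/2}\,|\cG|^{m/2}\,\delta^{-11/2}\big)
\]
gates. By comparison, a single state message in the BPQM recursion is described by $|\cG|^m$ eigenvalues.

The output maps need not be homomorphisms. For example, they may select coherent states from any finite constellation, as in trellis-coded modulation on the pure-loss optical channel. We regard each received mode as a register for the span of that constellation. Theorems~\ref{thm:pgm} and~\ref{thm:opt} then apply, with $g$ determined by the cost of evaluating the output map. Even if an $S$-state machine is specified only by its tables, we have $g=\poly(n,S)$ for fixed alphabets. The decoder of Theorem~\ref{thm:pgm} then has size polynomial in $n$, $S$, and $1/\delta$.

\section{A Matching Lower Bound}\label{sec:lower}

Our decoders access the code only by evaluating the maps $f_t$ in superposition. In this model, the exponent of $S$ cannot be lowered, even on a noiseless channel.

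\begin{theorem}\label{thm:lower}
For every $m$, there is a family of binary causal encoders with $n=2m$ and at most $S=2^m$ states, each having $\popt=1$ on the channel $x\mapsto\ket x$, with the following property. Any quantum algorithm that accesses the encoder only through queries to the maps $f_t$, and succeeds with probability at least $2/3$ for every member of the family, makes $\Omega(\sqrt S)$ queries.
\end{theorem}
\begin{proof}
The family is indexed by the permutations $\pi$ of $\{0,1\}^m$. The encoder reads the $m$ message bits $u$ while emitting zeros, and then emits the $m$ bits of $\pi(u)$. It has at most $2^m$ states and its codewords are distinct. A query to the maps $f_t$ can be simulated by two queries to $\pi$.

Given any permutation $\pi$ and a target $y$, choose independent uniform permutations $\pi_1$ and $\pi_2$. Run the decoder for $\pi_1\pi\pi_2$ on the received word $(0^m,\pi_1(y))$. The corresponding message is $\pi_2^{-1}\pi^{-1}(y)$. It is uniform and independent of $\pi_1\pi\pi_2$. Thus we find $\pi^{-1}(y)$ with probability at least $2/3$. Ambainis \cite{ambainis} proved that inverting a permutation of $S$ points with bounded error requires $\Omega(\sqrt S)$ quantum queries.
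\end{proof}

Since $n=2\log S$ in this family, no black-box decoder can achieve the guarantee of Theorem~\ref{thm:pgm} with $\poly(n/\delta)\,S^{1/2-\eps}$ queries for a constant $\eps>0$.

\end{document}
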